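# Cache-Oblivious Parallel Convex Hulls for Simple Polygons and Small Outputs in the Binary Forking Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two cache-oblivious planar convex hull algorithms in the binary-forking model. Both are race-free fork-join programs.

The first is deterministic and accepts any simple polygon or simple polygonal chain. It has $O(n)$ work, $O(\log n)$ span and $O(1+n/B)$ serial cache complexity, where $B$ is the block size. It needs only a sufficiently large constant number of cache blocks. Browne, Chowdhury, Tsai and Zhu obtained these bounds for presorted points and a tall cache.

The second is a Las Vegas algorithm for unsorted points with $h$ hull vertices. With a tall cache of size $M\le n$, it has $O(n\log h)$ work, $O(\log n\log^* n+\log h\log\log n)$ span and $O((n/B)(1+\log_M h))$ serial cache complexity, all in expectation.

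The $\log n\log^* n$ term is necessary for race-free fork-join Las Vegas algorithms that have expected work $O(n\log h)$ and read coordinates only through a fixed finite set of polynomial sign tests.

## 1 Introduction

Computing the convex hull of $n$ points in the plane is as hard as sorting in the worst case, but two kinds of input are easier. If the points are listed along a simple polygonal chain, linear time suffices [21]. If the hull has only $h$ vertices, $O(n\log h)$ time suffices, and this is optimal for algebraic decision trees [10, 19]. Both cases have work-optimal PRAM algorithms. Chen [11] and Wagener [23] treat simple polygons, while Ghouse and Goodrich [15] and Gupta and Sen [18] treat small outputs. These algorithms were not designed for caches, and they assume free global synchronization.

We study both cases in the ***binary-forking model*** [6], where asynchronous threads are created by forking one thread into two. An execution is a directed acyclic graph of instructions with out-degree at most two. Its size is the ***work***, and the length of its longest path is the ***span***. Simulating a PRAM step by step costs a factor $\Theta(\log n)$ in span.

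Our algorithms lie in the ***race-free fork-join*** part of the model. Forks and joins are nested, no atomic instructions are used, and no cell is written by one instruction and accessed by a logically parallel one. A word holds a real number or an $O(\log n)$-bit integer. Randomized algorithms can draw a uniform integer from a given range in one step.

In the ***cache-oblivious model*** [14], an optimally managed cache of $M$ words is filled in blocks of $B$ words, and the algorithm knows neither parameter. We count the misses of the serial depth-first execution, with temporary arrays kept on the stack. We always assume $M\ge c_0B$ for a sufficiently large constant $c_0$. The cache is *tall* if $M=\Omega(B^2)$. Serial bounds of this kind also control work-stealing executions on private caches, where each steal adds $O(M/B)$ misses apart from false sharing [1, 13]. We do not analyze false sharing.

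For hulls with a known cache size, Goodrich et al. [17] achieve $O((n/B)(1+\log_M h))$ misses when the cache is tall. Arge and Miltersen [3] give a matching lower bound. Afshani, Brodal and Sitchinava [2] show that deterministic algorithms cannot attain the optimal output-sensitive time and cache bounds together, whereas a serial randomized algorithm can. (We quote [2] from memory, and no proof below depends on it.) Sharma and Sen [22] give a parallel cache-oblivious algorithm with the bounds of sorting.

The closest work is that of Browne, Chowdhury, Tsai and Zhu [8], who assume a tall cache. For presorted points they obtain $O(n)$ work, $O(\log n)$ span and $O(n/B)$ misses. For unsorted points they obtain $O(n\log n)$ work, $O(\log n\log\log n)$ span and $O((n/B)\log_M n)$ misses. Both algorithms are deterministic. They leave open the extension to simple polygons and the design of an output-sensitive algorithm.

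**[Our Contributions.]** We answer both questions, the second with randomization. No general position is assumed. Logarithms are binary, and $h\ge2$.

- For a simple chain or polygon, we give a deterministic algorithm with $O(n)$ work, $O(\log n)$ span and $O(1+n/B)$ misses (Theorem 2.6). All three bounds are optimal, and no tall cache is needed. Presorted points are a special case.

- For unsorted points and a tall cache with $M\le n$, we give a Las Vegas algorithm with expected work $O(n\log h)$, expected span $O(\log n\log^*n+\log h\log\log n)$ and $O((n/B)(1+\log_M h))$ expected misses (Theorem 3.5). None of these exceeds the corresponding bound of [8]. The work and span are asymptotically smaller whenever $h=n^{o(1)}$.

- For race-free fork-join Las Vegas algorithms that use a fixed finite set of polynomial sign tests, expected work $O(n\log h)$ forces expected span $\Omega(\log n\log^*n)$ on some inputs with $h=O(\log^*n)$ (Theorem 4.1). So the first term of our span bound cannot be improved in this class.

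We use the following standard tools on $m$ items.

- Prefix sums, segmented reductions, filtering and reversal take $O(m)$ work, $O(\log m)$ span and $O(1+m/B)$ misses [7]. With the tree of partial sums stored in in-order, they need only $O(1)$ cache blocks.
- Matrix transposition has the same bounds with a tall cache [14, 7].
- *All-pairs sorting*, in which each item counts the smaller ones, takes $O(m^2)$ work, $O(\log m)$ span and $O(1+m^2/B)$ misses.
- With a tall cache and $m\ge M$, the sorting algorithm SPMS takes $O(m\log m)$ work, $O(\log m\log\log m)$ span and $O((m/B)\log_M m)$ misses [13, Theorem 1.1].

## 2 A Cache-Optimal $O(\log n)$ Span Algorithm for Simple Chains

A *simple chain* is a sequence of distinct points $p_1,\dots,p_n$ whose segments $p_ip_{i+1}$ are disjoint, except that consecutive segments share an endpoint.

We use the many-way recursion of Atallah and Goodrich [4]. As in [8], the branching is low enough to make merging polynomially cheaper than scanning. As in Goodrich [16] and Chen [11], intermediate hulls stay implicit.

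Two difficulties remain. First, hulls of subchains may overlap, so they cannot be merged by tangents across separating lines. We instead search over directions, using the order along the chain to decide where to refine. The refinement uses regular samples of convex chains, as in [5]. Second, implicit hulls seem to lack locality. We show that a sorted batch of queries passes through our representation in three sweeps.

> **Algorithm 1: Hull of a simple chain.**
>
> 1. Call Build on the whole chain. For a subchain $v$ of $|v|$ points, Build$(v)$ does the following.
>    - If $|v|=1$, store the point and return.
>    - Split $v$ into $k=\lceil |v|^{1/16}\rceil$ consecutive *children* whose sizes differ by at most one, and Build them in parallel.
>    - Compute the table of $v$ (Lemma 2.4).
> 2. Mark the hull vertices from the top down and write them out (Lemma 2.5).

A child of $v$ has at most $\min(2|v|/3,\ 2|v|^{15/16})\le |v|^{63/64}$ points. Hence, for every downward path from $v$ and every fixed $\delta>0$,
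$$\sum_{u\text{ on the path}}\log|u|=O(\log |v|),\qquad \sum_{\text{all nodes }u}|u|^{1-\delta}=O(n).\tag{1}$$
For the second bound, charge $|u|^{-\delta}$ to each point of $u$. The charges to one point decrease geometrically towards the root.

### 2.1 Data Structure Invariants

Simplicity enters only through the following classical fact, which also underlies [21].

**Lemma 2.1.** *If $a,b,c,d$ are the indices of four distinct hull vertices of a simple chain, in cyclic order, then $\max(a,c)<\min(b,d)$ is impossible. Consequently, going around the hull from its smallest index, the indices first increase and then decrease.*

*Proof.* Otherwise the subchains from $p_a$ to $p_c$ and from $p_b$ to $p_d$ would be disjoint arcs in a closed disk, namely the hull, joining alternating boundary points. This is impossible. So for every $i$, the hull vertices of index at most $i$ are cyclically consecutive, which gives the second statement. ∎

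For a direction $\theta\in[0,2\pi)$, let $f_v(\theta)$ be the index of the point of $v$ that is extreme in direction $\theta$. Ties are broken towards direction $\theta+\pi/2$. The function $f_v$ is a right-continuous step function that visits the hull vertices of $v$ counterclockwise. Each value is taken on a single arc of the circle, of length at most $\pi$ if $|v|\ge2$. By Lemma 2.1, $f_v$ has at most three monotone pieces on $[0,2\pi)$.

Let $D_v$ consist of $0$ and the discontinuities of $f_v$, so that $|D_v|\le|v|+1$. Put $\operatorname{rank}_v(\theta)=|D_v\cap[0,\theta]|$. Every direction we use is an axis direction or a normal to a pair of input points. It is stored as a vector, and two directions are compared in constant time.

The *owner* of $\theta$ is the child $c$ that contains $f_v(\theta)$. For this child, $f_v(\theta)=f_c(\theta)$. By Lemma 2.1, the owner changes at most $2(k-1)$ times around the circle. A finished node satisfies two invariants.

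**Invariant 1.** The *table* of an internal node $v$ holds $|D_v|$ and lists, in order, the at most $2k-1$ maximal intervals of $[0,2\pi)$ with constant owner. For an interval $[\alpha,\alpha')$ owned by $c$, it stores $\alpha$, the address of $c$, $\operatorname{rank}_v(\alpha)$ and $\operatorname{rank}_c(\alpha)$.

**Invariant 2.** Node $v$ occupies a *region* of $2|v|-1$ consecutive constant-size slots of one array. A leaf stores its point and index. An internal node stores its table in the first $k-1$ slots, followed by the regions of its children in order.

The slot count is consistent because $(k-1)+\sum_c(2|c|-1)=2|v|-1$.

We need two read-only queries. Eval$(v,\theta)$ returns $f_v(\theta)$, its point, and $\operatorname{rank}_v(\theta)$. Select$(v,i)$ returns the $i$th smallest element $\theta$ of $D_v$.

**Lemma 2.2.** *Each query takes $O(1+\log|v|)$ serial time. It reads only the nodes on an initial part of the path from $v$ to the leaf $f_v(\theta)$.*

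*Proof.* In a table interval $[\alpha,\alpha')$ owned by $c$, the set $D_v$ consists of $\alpha$ and $D_c\cap(\alpha,\alpha')$. Thus, throughout the interval,
$$\operatorname{rank}_v(\theta)=\operatorname{rank}_v(\alpha)+\operatorname{rank}_c(\theta)-\operatorname{rank}_c(\alpha).$$
Eval finds the interval by binary search on directions and continues in $c$. Select finds the last entry with $\operatorname{rank}_v(\alpha)\le i$. It returns $\alpha$ if equality holds, and otherwise continues in $c$ with the translated rank. The time follows from (1). ∎

### 2.2 Maintaining the Invariants

Suppose that the children of $v$ are finished. We grow a sorted set $\Theta$ of directions, starting from the four axis directions. To *evaluate* $\Theta$ is to run Eval$(c,\theta)$ for every child $c$ and every $\theta\in\Theta$, and to obtain each $f_v(\theta)$ by a reduction over the children.

The set $\Theta$ cuts $[0,2\pi)$ into *cells* $[\theta,\theta')$. For the last cell we put $f_v(2\pi)=f_v(0)$ and $\operatorname{rank}_c(2\pi)=|D_c|$. A cell with $a=f_v(\theta)$ and $b=f_v(\theta')$ is *safe* if

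- $a=b$, or
- $a$ and $b$ lie in the same child, and neither is the minimum or maximum of $f_v(\Theta)$.

A safe cell that is not subdivided remains safe as $\Theta$ grows.

**Lemma 2.3.** *The owner is constant on each safe cell, and at most $2k+2$ cells are unsafe.*

*Proof.* Suppose $a=b$. The arc on which $f_v=a$ has length at most $\pi$ and contains both ends of a cell of length at most $\pi/2$. It therefore contains the cell.

Now take a safe cell with $a\ne b$. Suppose $f_v$ takes a value $z>\max(a,b)$ in it. The value $y=\max f_v(\Theta)$ also exceeds $\max(a,b)$, and it is taken outside the cell. Since each value occupies one arc, $a,z,b,y$ are distinct and in cyclic order. This contradicts Lemma 2.1. Values below $\min(a,b)$ are excluded in the same way. So all values in the cell lie between $a$ and $b$, and hence in their child.

At most $2(k-1)$ cells have ends with different owners. The minimum of $f_v(\Theta)$ is an end value of at most two cells with $a\ne b$, and so is the maximum. ∎

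**Lemma 2.4.** *The table of $v$ can be computed with $O(|v|^{3/8})$ work and temporary space, in $O(\log|v|)$ span. The children are accessed through $O(1)$ batches of queries. Each batch is ordered by child, and within a child by argument.*

*Proof.* Perform the following round sixteen times. Evaluate $\Theta$. For every unsafe cell $[\theta,\theta')$ and every child $c$, let
$$N=\operatorname{rank}_c(\theta')-\operatorname{rank}_c(\theta)=|D_c\cap(\theta,\theta']|.$$
If $N>0$, use Select to add every $\lceil N/k\rceil$th of these $N$ directions to $\Theta$. This adds at most $k$ directions for the pair, and each subcell has count at most $\lceil N/k\rceil$ for $c$.

Safe cells are never subdivided, so an unsafe cell lies in an unsafe cell of every earlier round. Initially $N\le|v|\le k^{16}$. Hence $N\le k^{17-j}$ in round $j$, and round sixteen adds all $N$ directions.

Evaluate $\Theta$ again. On a cell that is still unsafe, every $f_c$ is now constant. There $f_v$ selects the extreme one of $k$ known points, so it can change only at a normal to two of them. Add those of the at most $k(k-1)$ normals that lie in the cell, and evaluate once more. The owner is now constant on every cell.

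Keeping $0$ and the directions at which the owner changes gives the table intervals. For an interval $[\alpha,\alpha')$ owned by $c$, the number $|D_c\cap(\alpha,\alpha')|$ follows from the two ranks and one Select, which tests whether $\alpha'\in D_c$. Prefix sums then give every $\operatorname{rank}_v(\alpha)$ and $|D_v|$.

By Lemma 2.3, each of the seventeen insertion steps adds $O(k^3)$ directions. All-pairs sorting and removal of duplicates cost $O(k^6)=O(|v|^{3/8})$. This dominates the $O(k^4\log|v|)$ cost of the queries. There are $O(1)$ steps, each of span $O(\log|v|)$. Listing each child's queries cell by cell gives the stated order. ∎

**Lemma 2.5.** *Given all tables, the hull vertices can be marked with $O(k^2)$ work and $O(\log k)$ span at each node with $k$ children. A constant number of filters and reversals then lists them counterclockwise.*

*Proof.* Let $A_v=\{\theta:f_{\rm root}(\theta)\in v\}$. Since $f_{\rm root}$ has at most three monotone pieces, $A_v$ is a union of at most three intervals. We store it in the first slot of $v$, beginning with $[0,2\pi)$ at the root.

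On $A_v$ we have $f_{\rm root}=f_v$. So $A_c$ is the intersection of $A_v$ with the at most three table intervals owned by $c$. These are found by one filter of the table for each child. After storing the sets $A_c$, we recurse on the children in parallel. A leaf is a hull vertex exactly when its set is nonempty.

Filter out these leaves in index order, and let $p$ and $q$ be the first and last. By Lemma 2.1, the counterclockwise order is $p$, then the vertices to the right of the directed line $pq$ by increasing index, then $q$, then the remaining vertices by decreasing index. ∎

### 2.3 Work, Span, and Cache Analysis

**Theorem 2.6.** *Algorithm 1 computes the convex hull of a simple chain deterministically in $O(n)$ work and $O(\log n)$ span. It incurs $O(1+n/B)$ cache misses whenever $M\ge c_0B$.*

*Proof.* Apart from recursive calls, node $v$ takes $O(|v|^{3/8})$ work and $O(\log|v|)$ span. The work and span bounds follow from (1).

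For the cache bound it suffices to describe a replacement strategy that uses $O(1)$ blocks. Call $v$ *small* if $|v|\le B$, *medium* if $B<|v|\le B^2$, and *large* otherwise. We reserve a separate group of blocks for each of the following purposes.

*The stack.* Keep its top $O(B)$ words in the cache, and move this window only when the top has moved by $B$ words. Since $O(n)$ words are pushed, this costs $O(1+n/B)$ misses. The window covers all temporary data of a small or medium node, because there $|v|^{3/8}\le B$.

*Small nodes.* The computation inside a maximal small node touches $O(B)$ consecutive words of the input and of the slot array. In each of the two passes, these nodes are visited from left to right. Two sliding windows serve them with $O(1+n/B)$ misses in total.

*Large nodes.* Charge a miss to every operation, including those inside queries. Since $B<|v|^{1/2}$, we have $|v|^{3/8}\le|v|^{7/8}/B$. By (1), the total is $O(n/B)$.

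*Medium nodes.* The logarithm of the size shrinks by a factor $63/64$ or better at each level. So every root-to-leaf path contains $O(1)$ medium nodes, and their sizes sum to $O(n)$. It remains to show that a medium node $v$ costs $O(|v|/B)$ misses.

Consider one batch of queries to a medium child $c$. The directions $\theta$ of Lemma 2.2 are nondecreasing along the batch. The batch therefore splits into at most three runs, in each of which the leaf $f_c(\theta)$ moves monotonically.

During a run, keep in the cache the tables of the $O(1)$ medium nodes on the path to this leaf. Also keep the region of the maximal small node on that path. Each of these takes $O(B)$ words. By monotonicity, every medium table is loaded at most once, and the small regions are swept in one direction. The subtree of $c$ has $O(|c|/B)$ medium nodes, because each has more than $B$ points and each point lies in $O(1)$ of them. So the batch costs $O(|c|/B)$ misses on $c$.

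The queries to all small children of $v$ form one sweep of the region of $v$ per batch. Writing the table of $v$ and writing the sets $A_c$ are two more sweeps. The total for $v$ is $O(|v|/B)$.

The final filters and reversals cost $O(1+n/B)$ misses. ∎

**Corollary 2.7.** *The same bounds hold for simple polygons and for points sorted by $x$-coordinate.*

*Proof.* For a polygon, drop one edge. For sorted points, use a segmented reduction to keep the lowest and the highest point at each $x$-coordinate, or one copy if they coincide. Distinct points in lexicographic order form a simple chain. ∎

## 3 A Cache- and Work-Optimal Output-Sensitive Algorithm

In this section the cache is tall and $n\ge M$, so $B=O(\sqrt n)$. We may assume that $n$ exceeds a suitable constant. We compute the upper hull, and the lower hull is symmetric.

As in [19, 15, 18], we find hull edges above chosen points and discard the points below those edges. The usual way to cope with an unknown $h$ is to square a guess repeatedly [10]. That takes $\Theta(\log\log h)$ rounds, each with a scan and a global synchronization. We instead find a few random edges and count the points below them. The smallest count tells us how many edges to ask for next.

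If all points have the same $x$-coordinate, two reductions suffice. Otherwise, give each upper hull edge $ab$ the *slab* $x(a)\le x<x(b)$. We maintain two sets.

- $X$ holds the input points in the slabs of undiscovered edges. Initially these are all points whose $x$-coordinate is not maximal. We write $m=|X|$.
- $F$ holds the two ends of the upper hull and the endpoints of all discovered edges.

Every upper hull vertex lies in $X\cup F$.

We also draw one sample $R$, which contains each input point independently with probability $\Theta(n^{-0.45})$. Call $R$ *good* if $|R|\le n^{0.56}$ and the following holds for every nonvertical line through two input points: if more than $n^{0.46}$ input points are strictly above the line, then so is a point of $R$. By a Chernoff bound and a union bound over at most $n^2$ lines, $R$ is good with probability $1-\exp(-n^{\Omega(1)})$. Only the costs depend on this event.

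The parameters are $t_1=2$ and $t_{j+1}=2^{t_j}$, together with
$$a_0=\max(100,\lceil\log\log n\rceil),\qquad a_{i+1}=\max(100,\lceil\log a_i\rceil),$$
$$\tau_i=2^{\lceil(\log n)/a_i\rceil},\qquad s_0=2,\qquad s_{i+1}=\tau_i^{1/4}.$$

> **Algorithm 2: Output-sensitive upper hull.**
> Whenever $m\le\sqrt n$, stop and return the upper hull of $X\cup F$ by Lemma 3.1.
>
> 1. For $j=1,2,\dots$, call Prune$(t_j,2,\tau_0)$, until a call overflows.
> 2. For $i=0,1,\dots$, call Prune$(\tau_i,s_i,n^{1/20})$, until a call overflows.
> 3. Sort the whole input with SPMS and apply Corollary 2.7.
>
> Prune$(t,s,L)$ repeats the following *trial* until it returns. Draws are uniform and independent. Edges are found by Lemma 3.3 with parameter $s$.
>
> - Let $u=4t$. If $u>L$, return *overflow*. Otherwise draw $u$ points of $X$ and find their edges. Let $w$ be the least number of points of $X$ in the slab of one of these edges.
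> - Let $r=\lceil um/w\rceil$. If $r>L$, return *overflow*. Otherwise draw $r$ points of $X$ and find their edges.
> - If at most $m/t$ points of $X$ lie outside the slabs of the latter edges, declare those edges discovered, update $X$ and $F$, and return.

There are $O(\log^*n)$ calls. Step 1 ends at the latest when $4t_j>\tau_0$. In Step 2, $a_i$ reaches $100$ after $O(\log^*n)$ calls, and fifty further successful calls make $m\le\sqrt n$. In particular, $|F|\le n^{0.1}$ throughout.

### 3.1 Finding Many Edges at Once

**Lemma 3.1.** *The hull of $N$ points can be computed in $O(N^{5/3})$ work and $O(\log N)$ span, with $O(1+N^{5/3}/B)$ misses.*

*Proof.* Columnsort [20] sorts a matrix with $2b^2$ rows and $b$ columns by four rounds of column sorting, interleaved with transpositions and shifts. Take $b=\lceil N^{1/3}\rceil$, pad the input, and use all-pairs sorting on the columns. Then apply Corollary 2.7. ∎

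The next lemma uses the square-root recursion familiar from cache-oblivious sorting [14, 7, 13]. We cut the recursion off at a parameter $s$, trading work for span.

**Lemma 3.2.** *Let sorted splitters define $r\ge2$ buckets, and let $m\ge r^4$ and $s\ge2$. Then $m$ records can be grouped by bucket, and the bucket sizes found, with*

- *work $O(s^2m\log r)$,*
- *span $O(\log m+\log r\cdot\log(2+\log_s r))$, and*
- *$O(1+s^2(m/B)(1+\log_M r))$ misses.*

*Proof.* Add empty buckets so that $r$ has the form $2^{2^j}$. Then still $r^2\le m$. We define two mutually recursive procedures. Let $\varepsilon>0$ be a small constant.

Procedure $G(r)$ accepts any number of records. It cuts them into $p$ pieces of $r^2$ records, the last possibly shorter, and groups all pieces in parallel by $P(r)$. Two transpositions and a prefix sum on the $p\times r$ matrix of counts give a destination for each of the $pr$ resulting segments. A parallel loop over the pieces then copies the segments.

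Apart from the calls to $P(r)$, this takes $O(pr^2)$ work, $O(\log(pr))$ span and $O(1+pr^2/B)$ misses. To see the last bound, first let $r>\varepsilon B$. Then $O(1)$ extra misses per segment are affordable. If $r\le\varepsilon B$, the tall cache holds the current output block of every bucket, so each output block is loaded $O(1)$ times.

Procedure $P(r)$ accepts at most $r^2$ records. If $r\le s$, it applies all-pairs sorting to the records and splitters, in $O(s^2r^2)$ work. Otherwise let $\rho=\sqrt r$. It applies $G(\rho)$ with every $\rho$th splitter. It then applies $G(\rho)$ to each of the $\rho$ resulting groups in parallel, with the splitters inside that group.

This makes at most $2r+\rho$ calls to $P(\rho)$, in two successive parallel batches. The other steps take $O(r^2)$ work, $O(\log r)$ span and $O(\rho+r^2/B)$ misses. So the work of $P(r)$ divided by $r^2$ satisfies
$$\omega(r)\le(2+1/\rho)\,\omega(\rho)+O(1),\tag{2}$$
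with $\omega=O(s^2)$ in the base case. The product of the factors $1+1/(2\rho)$ over all levels is bounded, so $\omega(r)=O(s^2\log r)$. The span satisfies $T(r)\le2T(\rho)+O(\log r)$. Each of the $O(\log(2+\log_s r))$ levels contributes $O(\log r)$ to it.

The serial execution of $P(r)$ uses $O(r^2)$ words in $O(1)$ contiguous ranges. If $r^2\le\varepsilon M$, it therefore incurs $O(1+r^2/B)$ misses. If $r^2>\varepsilon M$, then $r=\rho^2=\Omega(B)$. This absorbs both the term $\rho$ above and the additive constants of the subcalls. In this range the misses divided by $r^2/B$ also satisfy (2). The recursion stops, with value $O(s^2)$, at a depth $d$ with $2^d=O(1+\log_M r)$.

Run $G(r)$ on the input, where $pr^2\le2m$. If already $r^2\le\varepsilon M$, its calls to $P(r)$ incur $O(1+m/B)$ misses together, since they process adjacent pieces and share their splitters and stack space. ∎

The next lemma runs Clarkson's method of collecting violated constraints [12] for many edges at once.

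**Lemma 3.3.** *Let $m>\sqrt n$, $s\ge2$ and $2\le r\le n^{1/20}$. Given $r$ points of $X$, we can find the upper hull edges whose slabs contain them, count the points of $X$ in each such slab, and extract the other points of $X$. If $R$ is good, this takes*

- *work $O(s^2m\log r+n^{0.95})$,*
- *span $O(\log n+\log r\cdot\log(2+\log_s r))$, and*
- *$O(s^2(m/B)(1+\log_M r)+n^{0.95}/B)$ misses.*

*For any $R$, the work is polynomial in $n$.*

*Proof.* Set $V=R\cup F$ and repeat the following three times.

1. Compute the upper hull of $V$ by Lemma 3.1.
2. For each query point, scan this hull for the edge whose slab contains the point. Sort the selected edges and remove duplicates. Their lines appear in the same order on the lower envelope of these lines.
3. Group $X$ by the breakpoints of the envelope, using Lemma 3.2. Add to $V$ all points of $X$ strictly above the envelope.

Fix a query point $q$. Let $ab$ be its true edge and $\ell$ its selected line. Just to the right of $q$, the line $\ell$ agrees with the upper hull of $V$, so it lies on or below $ab$. If neither $a$ nor $b$ is strictly above $\ell$, it follows that $\ell$ is the line $ab$. An endpoint strictly above $\ell$ is not in $V$. It therefore lies in $X$ and is added to $V$.

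The selected line is correct once $a,b\in V$, and a correct line stays correct as $V$ grows. Hence all lines are correct in the third iteration.

Now every input point lies on or below the envelope. Group $X\cup F$ into the half-open buckets given by its breakpoints. The points on the $i$th line lie in buckets $i$ and $i+1$. Reductions find the leftmost and rightmost of them, which are the endpoints of the edge. Grouping $X$ by these endpoints gives the counts and the remaining points.

No selected line has a point of $R$ strictly above it. If $R$ is good, each iteration therefore adds at most $rn^{0.46}\le n^{0.51}$ points. Thus $|V|\le n^{0.57}$, and Lemma 3.1 takes $O(n^{0.95})$ work. The remaining costs are $O(1)$ uses of Lemma 3.2 and scans. An extra $O(r)$ misses, which also pay for drawing the query points, are absorbed because $n^{0.95}/B=\Omega(n^{0.45})$. ∎

### 3.2 Work, Span, and Cache Analysis

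Associate with every trial the value $r$ that it would compute if there were no limit $L$. Since $r\ge u$, the trial overflows exactly when $r>L$. For a call of Prune, let $N$ be the number of trials and $\Lambda$ the sum of $\log r$ over them.

**Lemma 3.4.** *Conditioned on any state at the start of Prune$(t,s,L)$, we have $\mathbb E N\le2$ and $\mathbb E\Lambda=O(\log t+\log h)$. The call overflows with probability $O(t^2h/L)$.*

*Proof.* Consider a trial without the limit. Let $\mu(e)$ be the fraction of $X$ in the slab of edge $e$. Each drawn edge has distribution $\mu$, so $\mathbb E[1/\mu(e)]\le h$. The ratio $m/w$ is at most the sum of $1/\mu(e)$ over the first $u$ draws. Therefore
$$\mathbb E r\le u^2h+1.\tag{3}$$

Draw one more independent point of $X$, with edge $e$. By symmetry, $\mu(e)<w/m$ has probability at most $1/(u+1)$. If $\mu(e)\ge w/m$, the $r$ later draws all miss $e$ with probability at most $\exp(-u)$. The expected fraction of surviving points is thus at most $2/u=1/(2t)$. By Markov's inequality, the trial succeeds with probability at least $1/2$.

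The trials are independent and identically distributed, and the limit can only end the call earlier. Hence $\mathbb EN\le2$. Wald's identity, Jensen's inequality and (3) give $\mathbb E\Lambda\le2\log(u^2h+1)$. The overflow probability is at most $2\Pr[r>L]\le2(u^2h+1)/L$. ∎

**Theorem 3.5.** *Let $n\ge M=\Omega(B^2)$. For any $n$ points with $h$ hull vertices, two runs of Algorithm 2 always return the convex hull. The expected work is $O(n\log h)$, the expected span is $O(\log n\log^*n+\log h\log\log n)$, and the expected number of cache misses is $O((n/B)(1+\log_M h))$.*

*Proof.* The output is correct because $X\cup F$ always contains the upper hull vertices. When $R$ is not good, the expected cost is polynomial, so this case contributes $o(1)$. Assume that $R$ is good.

There are $O(\log^*n)$ trials in expectation. The terms $n^{0.95}$, $n^{0.95}/B$ and $\log n$ of Lemma 3.3 therefore fit the claimed bounds. So do the initialization and the final use of Lemma 3.1. Beyond these terms, a call costs $O(s^2m\Lambda)$ work and $O(s^2(m/B)(N+\Lambda/\log M))$ misses.

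*Step 1.* Call $j$ starts with $m_j\le n/(t_1\cdots t_{j-1})$ points. Since $\log t_j=t_{j-1}$ for $j\ge2$, both $m_j$ and $m_j\log t_j$ are $O(n/2^j)$. By Lemma 3.4,
$$\mathbb E\sum_j m_jN_j=O(n),\qquad \mathbb E\sum_jm_j\Lambda_j=O(n\log h).\tag{4}$$
As $s=2$, this gives the work and cache bounds. At most $\tau_0$ points are queried at a time, so each trial has span $O(\log n+\log\tau_0\log\log n)=O(\log n)$.

*Work and misses in Step 2.* If Step 2 is reached, the last trial of Step 1 had $r>\tau_0$ and left $X$ unchanged. Hence $m\log\tau_0\le\sum_jm_j\Lambda_j$ at the start of call $0$. By (4) and Lemma 3.4, this call has $\mathbb E[m\Lambda]=O(n\log h)$ and $\mathbb E[mN]=O(n)$. Since $s_0=2$, it meets the bounds.

Call $i\ge1$ starts with $m\le n/\tau_{i-1}$, so $s_i^2m\le n/\sqrt{\tau_0}$. The number $\tau_0$ grows faster than every power of $\log n$. These calls together therefore take $O(n)$ expected work and $O(n/B)$ expected misses.

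*Span of Step 2.* We have $\log_{s_0}n=\log n$, and $\log_{s_i}n\le4a_{i-1}$ for $i\ge1$. In both cases $\log(2+\log_{s_i}n)=O(a_i)$. The expected span of call $i$ is therefore
$$O\big(\log n+a_i(\log\tau_i+\log h)\big)=O(\log n+a_i\log h).$$
There are $O(\log^*n)$ calls, and their values $a_i$ sum to $O(\log\log n)$.

*Step 3.* If $h\ge n^{0.01}$, sorting meets all three bounds. Otherwise, since $\tau_i\le2n^{0.01}$, Lemma 3.4 shows that Step 3 is reached with probability $O(n^{-0.02}\log^*n)$. Its expected cost is then within the bounds as well. ∎

## 4 An $\Omega(\log n\log^*n)$ Span Lower Bound

A *sign-test algorithm* is a race-free binary fork-join Las Vegas program that reports the indices of the hull vertices. It learns about coordinates only by evaluating, at input coordinates, the signs of polynomials from a fixed finite family. Algorithm 2 has this form if directions and breakpoints are stored as tuples of input indices.

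**Theorem 4.1.** *Suppose that a sign-test algorithm has expected work $O(n\log h)$ on every input. Then for infinitely many $n$ there is an input with $h=O(\log^*n)$ on which its expected span is $\Omega(\log n\log^*n)$.*

We hide hull vertices at $\Theta(\log^*n)$ nested scales. Finding those at one scale is too expensive until many threads know the previous scale. Spreading that knowledge takes $\Omega(\log n)$ span.

*Proof.* **Reduction to comparisons.** Consider $n$ points with distinct $x$-coordinates and distinct $y$-coordinates. A point is *minimal* if no other point is smaller in both coordinates. We use a stretched grid, as in [9]. Choose
$$1\ll\xi_0\ll\dots\ll\xi_{n+1}\ll\eta_0\ll\dots\ll\eta_{n+1}.$$
Move the point with coordinate ranks $(i,j)$ to $(\xi_i,\eta_j)$. Add the corners $(\xi_0,\eta_{n+1})$, $(\xi_{n+1},\eta_0)$ and $(\xi_{n+1},\eta_{n+1})$.

A minimal point $q$ is now the unique minimizer of $x/q_x+y/q_y$, so it is a hull vertex. Every nonminimal point is interior to the hull of a minimal point and the three corners. Thus the hull vertices are exactly the minimal points and the corners.

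If the grid grows fast enough, each test has the sign of its lexicographically leading term, once equal arguments are identified. So a test can be simulated by $O(1)$ comparisons between two $x$-coordinates or two $y$-coordinates. We obtain a comparison algorithm for minimal points, with work and span larger by only a constant factor.

**The inputs.** Let $n$ be a large power of two, and put
$$K=\lfloor(\log^*n)/2\rfloor,\qquad g_0=1,\qquad g_j=2^{K^3g_{j-1}}.$$
Since $\log^*g_j\le j+\log^*K+O(1)$, we have $g_{K-1}\le\log n$. Let $n_j=n/g_j$ for $j<K$, and let $n_K=0$.

A uniformly random permutation $\pi$ assigns the array cells to *positions* $1,\dots,n$. In input $I_0$, position $i$ holds the point $(i,-i)$. Let $J_0=[1,n]$.

For $j=1,\dots,K$, let $J_{j-1}=[l,r]$, an interval of $n_{j-1}$ positions. Draw an independent uniform offset $o_j\in\{0,\dots,n_{j-1}/2-1\}$. The *special points of level $j$* are those at positions $\alpha_j=l+o_j$ and $\beta_j=\alpha_j+n_j+1$. Let $J_j$ consist of the positions strictly between them.

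Obtain $I_j$ from $I_{j-1}$ by changing the $x$-coordinate of $\alpha_j$ to $l-\frac12$ and the $y$-coordinate of $\beta_j$ to $-r-\frac12$. The minimal points of $I_j$ are the points of $J_j$ and the $2j$ special points so far. So $I_K$ corresponds to $h=2K+3$. Since $o_j$ shifts all later special points, we have:

> (A) Given $\pi,o_1,\dots,o_{j-1}$, each special point of level at least $j$ lies at any fixed position with probability at most $2/n_{j-1}$.

Let $\sigma$ be the largest expected span over the inputs $I_K$. Give each thread its own random tape. By Markov's inequality and averaging, we can fix the tapes so that, with probability at least $1/2$ over $I_K$, the span is at most $4\sigma$ and the work is at most $W=\Theta(n\log K)$. Let $E_j$ be the execution on $I_j$ with these tapes.

**Touches.** A *touch of level $j$* is a comparison of $\alpha_j$ or $\beta_j$ with another point of $J_{j-1}$. Only such a comparison can have different outcomes on $I_{j-1}$ and $I_j$. This gives:

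> (B) Let $i<i'$. Suppose an instruction of $E_i$ or $E_{i'}$ has no touch of a level in $(i,i']$ among its proper ancestors. Then it occurs in both executions, with the same ancestors and operands.

Indeed, a race-free execution does not depend on the schedule. We may therefore run just the ancestors first, and this partial run is the same on both inputs.

The *depth* of an instruction is the length of the longest path to it. Let $d_j$ be the least depth in $E_K$ of a touch of level at least $j$. The value $d_K$ is finite. Otherwise (B) would give $E_K=E_{K-1}$, although the correct outputs differ.

Put $\Delta=\lfloor(\log n)/4\rfloor$. At most $2n^{1/4}$ instructions can be reached from any one instruction by at most $\Delta$ edges. Fix $1\le j<K$. We show that $d_{j+1}>d_j+\Delta$ unless $E_K$ has work above $W$ or one of three unlikely events occurs.

**Three unlikely events.** Run $E_{j-1}$ in order of depth, with a fixed rule for ties. Let $C$ be its first $2W$ comparisons, or all of them if there are fewer. Let $Y$ be the set of level-$j$ touches in $C$. By (B), the members of $Y$ with no level-$j$ touch as a proper ancestor also occur in $E_j$. Let $Z$ be the set of instructions of $E_j$ reachable from these by at most $\Delta$ edges. The events are:

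1. $|Y|>n^{1/4}$.
2. $|Y|\le n^{1/4}$, and $Z$ contains a touch of level greater than $j$.
3. $C$ contains a touch of level greater than $j$.

The set $C$ is determined by $\pi,o_1,\dots,o_{j-1}$. By (A), $\mathbb E|Y|=O(W/n_{j-1})$, so event 1 has probability $n^{-\Omega(1)}$.

The sets $Y$ and $Z$ are determined by $\pi,o_1,\dots,o_j$, and $|Z|\le2\sqrt n$ when $|Y|\le n^{1/4}$. By (A), event 2 has probability $O(K\sqrt n/n_j)=n^{-\Omega(1)}$.

For event 3, cut the positions into $g_j$ consecutive groups of size $n_j$. Call a comparison *close* if its two points lie in equal or adjacent groups. Let $U$ be the set of points involved in close comparisons of $C$.

The assignment of array cells to groups has entropy $\log\big(n!/(n_j!)^{g_j}\big)\ge n\log(g_j/e)$. We encode it as follows.

- Give the outcomes of the comparisons in $C$. By simulation, these determine $C$.
- For each comparison, use two bits to say whether the groups differ by $-1$, $0$, $1$, or something else.
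- Give the group of one cell in each connected component of the graph of close comparisons. There are at most $n-|U|/2$ components.

This code is prefix-free, so
$$6W+(n-\mathbb E|U|/2)\log g_j\ge n\log(g_j/e).$$
Hence $\mathbb E|U|=O(W/\log g_j)$.

A touch of level greater than $j$ compares two points of $J_j$, so it is close. Event 3 therefore puts one of at most $2K$ special points of such levels in $U$. The set $U$ is determined by $\pi,o_1,\dots,o_{j-1}$. By (A), event 3 has probability
$$O\!\left(\frac{KW}{n_{j-1}\log g_j}\right)=O\!\left(\frac{\log K}{K^2}\right).$$

**Each level costs depth $\Delta$.** Suppose that none of the three events occurs, that $E_K$ has work at most $W$, and that $d_{j+1}\le d_j+\Delta$. Let $z$ be a touch of level greater than $j$ at depth $d_{j+1}$ in $E_K$. By (B), $z$ occurs in $E_j$.

Among $z$ and its ancestors, let $y$ be a touch of level at least $j$ with least depth. By (B), $y$ occurs in $E_{j-1}$. Its depth lies between $d_j$ and $d_j+\Delta$.

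We claim that $y\in C$. Otherwise $C$ consists of $2W$ comparisons of depth at most $d_j+\Delta$. Those with no touch of level at least $j$ as a proper ancestor occur in $E_K$, so there are at most $W$ of them.

Each remaining one descends from such a touch $y'$, which we choose with least depth. Then $y'\in C$, and so $y'\in Y$ because event 3 fails. Also $y'$ occurs in $E_K$, so its depth is at least $d_j$. Thus at most $2n^{1/4}|Y|\le2\sqrt n<W$ comparisons remain. This contradicts $|C|=2W$ and proves the claim.

Since event 3 fails, $y\in Y$. It has no level-$j$ touch as a proper ancestor, and $z$ is reachable from it in $E_j$ by at most $\Delta$ edges. So $z\in Z$, which is event 2. This contradiction shows $d_{j+1}>d_j+\Delta$.

Summed over all $j<K$, the three events have probability $o(1)$. Some $I_K$ therefore avoids them all and has work at most $W$ and span at most $4\sigma$. For this input, $4\sigma\ge d_K\ge(K-1)\Delta=\Omega(\log n\log^*n)$. ∎

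## 5 Conclusion

The optimal bounds of [8] for presorted points hold for every simple chain, and without a tall cache. For unsorted points and a tall cache, randomization gives output-sensitive work and cache bounds together, with expected span $O(\log n\log^*n+\log h\log\log n)$. The first term is unavoidable for race-free sign-test algorithms with $O(n\log h)$ expected work.

Our lower bound does not cover programs with races or test-and-set, and it says nothing about the second term. It also remains to bound the cost of false sharing for the two algorithms.
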